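# The Regret of SOAP: A $T^{3/4}$ Barrier and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAP runs Adam in a periodically refreshed eigenbasis of Shampoo's Kronecker factors. We show that it does not share Shampoo's $\sqrt T$ regret, and we determine its rate. We study projected SOAP on bounded convex domains, with bounded gradients and fixed matrix dimensions. With undiscounted statistics, fixed momentum and damping, and the usual single QR step at a fixed refresh interval, a tuned constant step size gives regret $\widetilde O(T^{3/4})$. On the unit box of $2\times2$ matrices, with small damping, the regret is $\Omega(T^{3/4})$ for every step-size rule that ignores the signs of gradients and momenta. This class includes all schedules and Adam grafting. With exact eigenvectors the lower bound becomes linear. A one-line change to the second-moment update restores $O(\sqrt T)$ regret, and without momentum it does so for arbitrary bases. Finally, on $n\times n$ matrices, no deterministic algorithm comes within a factor $o(n^{1/6})$ of the AdaGrad bound in Shampoo's final eigenbasis.

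## 1 Introduction

Matrix preconditioners are now serious alternatives to Adam in neural network training. Shampoo [Gupta et al., 2018] multiplies each gradient on both sides by inverse roots of two second-moment matrices. SOAP [Vyas et al., 2025] keeps only the eigenvectors of these matrices, and learns a separate step size for every entry of the rotated gradient.

Regret theory has kept pace with the first method but not with the second. Kim and Oh [2026] sharpened the bound for Shampoo and showed that a scalar rescaling gives Shampoo² regret $\widetilde O(\sqrt T)$. They proposed their technique as a starting point for SOAP, identifying the diagonal correction in the rotated basis as the missing step.

That step turns out to change the rate. SOAP carries second moments measured in one basis over to the next, so its preconditioner can shrink in some directions at every refresh. We show that the resulting loss is governed by the speed at which the basis can turn. Suppose the statistics are averaged over a window of $W$ rounds, and the basis receives $k$ QR steps every $\tau\le W$ rounds. The relevant speed is

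$$\omega=\min\Big\{\frac1\tau,\ \sqrt{\frac{k}{\tau W}}\Big\}.$$

In fixed dimension, without momentum and with small damping, the optimally tuned worst-case regret is $\widetilde\Theta(T\sqrt\omega)$. Thus the inexactness of the QR step, introduced to save computation, is what keeps the regret sublinear at a fixed refresh interval.

**Table 1:** Regret in fixed dimension, for bounded gradients and iterates, undiscounted statistics ($W=T$) and no momentum. The lower bounds hold under the conditions of Theorem 5.

| Algorithm | Regret |
|---|---|
| Shampoo [Gupta et al., 2018; Kim and Oh, 2026] | $O(\sqrt T)$ |
| Scaled Shampoo² [Kim and Oh, 2026] | $\widetilde O(\sqrt T)$ |
| SOAP, one QR step per refresh [This paper] | $\widetilde\Theta(T^{3/4}\tau^{-1/4})$ |
| SOAP, $k\le T/\tau$ QR steps [This paper] | $\widetilde\Theta(T^{3/4}(k/\tau)^{1/4})$ |
| SOAP, exact eigenvectors [This paper] | $\widetilde\Theta(T/\sqrt\tau)$ |
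| Rinsed SOAP, arbitrary bases [This paper] | $O(\sqrt T)$ |

### 1.1 Main Contributions

- **A regret bound for SOAP.** We give a data-dependent bound in terms of the operator-norm diameter (Theorem 2) and turn it into a worst-case rate (Theorem 4). To our knowledge these are the first regret guarantees for SOAP. They cover exponential averaging and periodic refreshes. The rate also covers momentum when $k$ is fixed.
- **A matching lower bound.** For small damping, no sign-blind step-size rule improves on $T\sqrt\omega$ over the $2\times2$ box (Theorem 5). In particular, no scaling computed from Shampoo's factors gives projected SOAP regret $\widetilde O(\sqrt T)$ at a fixed refresh interval.
- **A repair.** We shrink the root second moments toward their mean by the amount that the basis has turned. This removes the rotation term from the data-dependent bound at the cost of an absolute constant (Theorem 6).
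- **A limit for all deterministic algorithms.** The guarantee that SOAP's design suggests, that of AdaGrad in the final eigenbasis, is unattainable by a factor of order $n^{1/6}$ (Theorem 8).

## 2 Related work

### 2.1 Shampoo

The bounds of Gupta et al. [2018] and Kim and Oh [2026] rely on Kronecker factors that increase in Löwner order. So do the bounds for one-sided Shampoo [Xie et al., 2025; An et al., 2025] and its projection-free variants [Jiang et al., 2026; Kovalev, 2026]. Kim and Oh also handle a non-monotone scalar multiplier. None of these analyses covers a diagonal matrix attached to a moving basis. From Kim and Oh we take the idea of testing preconditioner increments against the operator-norm ball.

### 2.2 SOAP

Diagonal corrections in a Kronecker eigenbasis go back to George et al. [2018]. Eschenhagen et al. [2025] study eigenvalue corrections and criteria for refreshing the basis. The closest theoretical results are those of Li and Lin [2026] and Sun et al. [2026]. They prove convergence of SOAP and related methods with a stochastic gradient oracle, which does not imply a regret bound against arbitrary losses.

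### 2.3 Other adaptive gradient methods

Reddi et al. [2018] showed that exponential averaging can give Adam linear regret. Our obstruction is different, since it persists with undiscounted sums. We treat momentum by the summation by parts of Alacaoglu et al. [2020]. Robert et al. [2025] adjust Adam's moments when a low-rank subspace changes, by a rule different from ours. The monotone quantities behind Lemma 3 are classical for a fixed matrix; see Deift et al. [1983] for the dynamics of QR iteration. Blocks of slightly biased noise are a standard device in non-stationary lower bounds [Besbes et al., 2015].

## 3 Preliminaries

### 3.1 Online convex optimization

Let $\mathcal X\subset\mathbb R^{m\times n}$ be compact and convex, with $0\in\mathcal X$ and operator-norm diameter $D$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes a subgradient $G_t$ of a convex loss $f_t$ at $X_t$. We write

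$$\mathcal R_T(X^*)=\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big),\qquad \mathcal R_T=\max_{X^*\in\mathcal X}\mathcal R_T(X^*).$$

**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_*$ is the nuclear norm. Squares, roots and quotients of the arrays $h,V,\tilde G$ below are entrywise. For an array $h$, let $\bar h$ be the constant array with the same mean, and put $h^\circ=h-\bar h$. The *matching norm* $\nu(h)$ is the largest sum of $|h_{ij}|$ over a set of entries with no two in the same row or column.

### 3.2 Adaptive gradient methods

For positive definite operators $H_t$ and matrices $M_t$, consider the update

$$X_{t+1}=\operatorname*{argmin}_{X\in\mathcal X}\ \eta_t\langle M_t,X\rangle+\tfrac12\|X-X_t\|_{H_t}^2. \tag{1}$$

The following consequences of the nonexpansiveness of projections are standard [Duchi et al., 2011].

**Lemma 1.** *The update (1) satisfies $0\le\langle M_t,X_t-X_{t+1}\rangle\le\eta_t\|M_t\|^2_{H_t^{-1}}$. If $\eta_t=\eta>0$, $X^*\in\mathcal X$, $Y_t=X_t-X^*$ and $H_0=0$, then*

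$$\sum_{t=1}^T\langle M_t,Y_t\rangle\le\frac1{2\eta}\sum_{t=1}^T\big(\|Y_t\|_{H_t}^2-\|Y_t\|_{H_{t-1}}^2\big)+\frac\eta2\sum_{t=1}^T\|M_t\|^2_{H_t^{-1}}.$$

### 3.3 SOAP

Let $\operatorname{qr}(A)$ be the orthogonal factor of $A$ when the triangular factor has positive diagonal. Then $\operatorname{qr}(L^kP)$ is the result of $k$ steps of $P\mapsto\operatorname{qr}(LP)$. For $k=\infty$ it denotes an eigenbasis of $L$, ordered by decreasing eigenvalue.

> **Algorithm 1: SOAP**
>
> **Require:** $\beta_1\in[0,1)$, $\beta_2\in(0,1]$, $\epsilon>0$, $\tau\in\mathbb N$, $k\in\mathbb N\cup\{\infty\}$, step sizes $\eta_t\ge0$.
>
> Initialize $X_1=M_0=V_0=0$, $L_0=\epsilon I_m$, $R_0=\epsilon I_n$, $P_1=I_m$, $Q_1=I_n$. For $t=1,\dots,T$:
>
> 1. Observe $G_t$. Set $\tilde G_t=P_t^\top G_tQ_t$ and $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$.
> 2. Set $V_t=\beta_2V_{t-1}+\tilde G_t^2$ and $h_t=\sqrt{V_t+\epsilon}$.
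> 3. Apply (1) with $H_t[X]=P_t\big(h_t\odot(P_t^\top XQ_t)\big)Q_t^\top$.
> 4. Set $L_t=\beta_2L_{t-1}+G_tG_t^\top$ and $R_t=\beta_2R_{t-1}+G_t^\top G_t$.
> 5. If $\tau$ divides $t$, set $P_{t+1}=\operatorname{qr}(L_t^kP_t)$ and $Q_{t+1}=\operatorname{qr}(R_t^kQ_t)$. Otherwise keep both bases.

For $k=1$ this is the update of Vyas et al. [2025], with a projection and the stated initialization, and without weight decay. We omit the factor $1-\beta_2$ on new statistics. Doing so only rescales $\eta_t$ and $\epsilon$, and it lets $\beta_2=1$ represent the undiscounted sums used in analyses of Shampoo.

Define the window, the turning speed and a logarithmic factor by

$$W=\min\Big\{T,\frac1{1-\beta_2}\Big\},\qquad \omega=\min\Big\{\frac1\tau,\sqrt{\frac k{\tau W}}\Big\},\qquad \iota=2+\frac WT\log\Big(1+\frac W\epsilon\Big).$$

The worst-case upper bounds use the following normalization.

**Assumption A.** $\|G_t\|_F\le1$ for all $t$, $\beta_2\ge\frac12$, $\epsilon\le\frac1{mn}$ and $\tau\le W$.

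When $\tau\le W$ we have $1-\beta_2\le1/W\le\omega\le1$.

## 4 Regret bound for SOAP

We measure the motion of the bases by

$$\theta_t=\min\big\{1,\ \|P_{t+1}-P_t\|_{\rm op}+\|Q_{t+1}-Q_t\|_{\rm op}\big\}.$$

Let $h_t^+$ denote the root second moment carried into round $t+1$. For SOAP, $h_t^+=h_t$. Every entry of $h_0=h_0^+$ equals $\sqrt\epsilon$. Put $\kappa=\beta_1/(1-\beta_1)$ and

$$B_T=\nu(h_0)+\sum_{t=1}^T\nu(h_t-h_{t-1}^+),\qquad S_T=\sum_{t=1}^T\|M_t\|^2_{H_t^{-1}}.$$

**Theorem 2 (Data-dependent regret).** *Run Algorithm 1 with constant step size $\eta>0$, and with any sequence of orthogonal bases in step 5. Then*

$$\mathcal R_T\le\frac{D^2}{2\eta}\Big(B_T+2\sum_{t<T}\theta_t\,\nu(h_t^\circ)\Big)+\eta\Big(\frac12+\kappa\Big)S_T+\kappa D\|M_T\|_*.$$

Rotation is costly only to the extent that $h_t$ is far from constant. The next lemma limits the total rotation produced by QR steps, without any eigengap.

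**Lemma 3 (Rotation budget).** *Under Assumption A, the bases of Algorithm 1 satisfy*

$$\sum_{t\le T}\theta_t^2\le4k(m^2+n^2)\,\iota\,\frac TW,\qquad \sum_{t\le T}\theta_t\le2(m+n)\sqrt\iota\,\omega T.$$

**Theorem 4 (Regret of SOAP).** *Under Assumption A, Algorithm 1 with $\eta=D\iota^{1/4}\sqrt{\omega W}$ satisfies*

$$\mathcal R_T\le C\,D\,\iota^{1/4}\,T\sqrt\omega$$

*in each of the following cases:*

1. *$\beta_1=0$ and $k\in\mathbb N\cup\{\infty\}$, with $C=O((m+n)^{3/2})$;*
2. *$0<\beta_1\le\beta_2$ and $k<\infty$, with $C$ depending only on $m,n,\epsilon,\beta_1,k$.*

For $k=1$ the rate is $T(\tau W)^{-1/4}$. The factor $\iota$ is at most 3 once $T\ge W\log(1+W/\epsilon)$. The proofs are in Appendices B and C.

## 5 Lower bound for SOAP

Call a step-size rule *sign-blind* if $\eta_t$ is a function of $t$, $T$, the hyperparameters, and the unordered pairs $\{G_s,-G_s\}$ and $\{M_s,-M_s\}$ for $s\le t$. Examples are arbitrary schedules, scalar bias corrections, the scaling of Kim and Oh [2026], and grafting [Agarwal et al., 2020] from Adam with the same $\beta_1$.

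**Theorem 5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X=[-1,1]^{2\times2}$, $\beta_1\in[0,1)$, $\beta_2\in[\frac12,1]$, $0<\epsilon\le\frac1{100}$, $\tau\le W$ and $k\in\mathbb N\cup\{\infty\}$. For every sign-blind rule there are linear losses with $\|G_t\|_F\le1$ on which Algorithm 1 has*

$$\mathcal R_T\ge c\,(1-\beta_1)\,T\sqrt\omega.$$

For finite $k$, padding the gradients with zeros gives the same result on the box in all dimensions $m,n\ge2$.

The proof is in Appendix D. One column of the gradient rocks the left basis back and forth, with period of order $1/\omega$. In the other column, the gradients tilt with the basis so that every preconditioned step is parallel to $(1,1)$. That column of the iterate never leaves the diagonal of the square, whatever the step sizes. The comparator $(1,-1)$ profits from the tilt.

**Tightness.** Without momentum, Theorems 4 and 5 match up to $\iota^{1/4}$, jointly in $T$, $W$, $\tau$ and $k$. With fixed momentum, damping and $k$, they match in $T$, $W$ and $\tau$. In particular, standard SOAP reaches the fixed-basis rate $T/\sqrt W$ only if it refreshes a bounded number of times per window.

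## 6 Removing the cost of rotation

Since sign-blind scaling cannot repair SOAP, we change the second moments instead. *Rinsed SOAP* adds one line after step 5:

$$h_t^+=(1-\theta_t)\,h_t+\theta_t\,\bar h_t,\qquad V_t\leftarrow(h_t^+)^2-\epsilon. \tag{2}$$

This line preserves the trace of the preconditioner and does nothing when the bases stay fixed.

**Theorem 6 (Regret of Rinsed SOAP).** *For any sequence of orthogonal bases and any constant $\eta>0$, Rinsed SOAP satisfies*

$$\mathcal R_T\le\frac{7D^2}{2\eta}B_T+\eta\Big(\frac12+\kappa\Big)S_T+\kappa D\|M_T\|_*,$$

*where $B_T$ and $S_T$ are computed along its own run. If Assumption A holds, $\beta_1=0$ and $\eta=4D$, then*

$$\mathcal R_T\le24\,D\sqrt{mn}\;T/\sqrt W.$$

*With the bases of step 5, the rate $DT/\sqrt W$ also holds in case 2 of Theorem 4, with a constant depending only on $m,n,\epsilon,\beta_1,k$.*

For $\beta_2=1$ this is the optimal order $\sqrt T$. The proof is in Appendix E.

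The data-dependent bounds are not dominated by those for Shampoo. As $\epsilon\to0$, the one-sided bound of Xie et al. [2025] is $\sqrt2D\operatorname{tr}(L_T^{1/2})$. The two-sided bound of Kim and Oh [2026] is at least as large, by their Proposition 9.

**Proposition 7.** *Let $n$ be a power of two that divides $T$, and take $\beta_1=0$, $\beta_2=k=1$, $\tau=n$ and $\epsilon\to0$. There are gradients in $\mathbb R^{(n+1)\times(n+1)}$ for which the optimally tuned bound of Theorem 2 is at most $2D\sqrt T$, while both one-sided bounds are at least $D\sqrt{nT}$.*

One might hope to state a guarantee in Shampoo's final eigenbasis instead of the moving one. Let $P$ and $Q$ be eigenbases of $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$, and set

$$\mathcal B=\sum_{i,j}\Big(\sum_{t}(P^\top G_tQ)_{ij}^2\Big)^{1/2}.$$

Diagonal AdaGrad, if given $P$ and $Q$ in advance, has regret at most $2\sqrt2\,\mathcal B$ against every $X^*$ with $\|P^\top X^*Q\|_\infty\le1$ [Duchi et al., 2011]. This cannot be achieved online.

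**Theorem 8 (The final eigenbasis cannot be matched).** *Let $q\ge2$ be a power of two and $n=q^3+1$. For every deterministic online algorithm on $\mathbb R^{n\times n}$ there are linear losses with $\|G_t\|_F\le1$ and arbitrarily large $\mathcal B$ with the following properties. Both final factors have simple spectrum, and some $X^*$ with $\|P^\top X^*Q\|_\infty\le1$ has*

$$\mathcal R_T(X^*)\ge c\,n^{1/6}\,\mathcal B,$$

*where $c>0$ is an absolute constant.*

Proposition 7 and Theorem 8 are proved in Appendix F.

## 7 Conclusion

**Summary of contributions.** In fixed dimension, with undiscounted statistics, small fixed damping and a fixed refresh interval, tuned projected SOAP has worst-case regret $\widetilde\Theta(T^{3/4})$. More accurate eigenvectors make the worst case worse. The loss comes from retaining second moments after the basis has moved, and forgetting their anisotropy at the rate of that motion removes it.

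**Future directions and limitations.** We have not determined the optimal dependence on dimension, either for SOAP or in Theorem 8. With momentum, our constants grow like $1/\epsilon$. The lower bound is proved on a box, and does not cover step sizes that use loss values or general sign information. Weight decay and the column reordering used in some implementations are not modeled. All results are worst-case, and we report no experiments. In large layers $\theta_t$ may often be near one, so a practical version of (2) might need to mix only the entries that rotate into one another.

## A Auxiliary lemmas

Put $\delta_t=0$ for SOAP and $\delta_t=\theta_t$ for Rinsed SOAP, so that $h_t^+=h_t-\delta_th_t^\circ$. Both lemmas in this appendix hold for both algorithms and for arbitrary bases.

**Lemma 9.** *Every array satisfies $\nu(h^\circ)\le2\nu(h)$. If $\|Y\|_{\rm op}\le D$, then $\|Y\|_{H_1}^2\le D^2\nu(h_1)$, and for $t\ge1$,*

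$$\|Y\|_{H_{t+1}}^2-\|Y\|_{H_t}^2\le D^2\big[\nu(h_{t+1}-h_t^+)+(\delta_t+2\theta_t)\,\nu(h_t^\circ)\big].$$

*Proof.* The array $\bar h$ is the average of all row and column permutations of $h$. Hence $\nu(\bar h)\le\nu(h)$, which gives the first claim.

If $\|U\|_{\rm op}\le1$, the array $(U_{ij}^2)$ has row and column sums at most one. It is therefore a convex combination of partial permutation matrices. Consequently, for every $U$,

$$\sum_{ij}|h_{ij}|\,U_{ij}^2\le\nu(h)\|U\|_{\rm op}^2. \tag{3}$$

This gives the second claim.

Let $U=P_t^\top YQ_t$ and $U'=P_{t+1}^\top YQ_{t+1}$. Since $\|U\|_F=\|U'\|_F$, the difference of squared norms equals

$$\sum_{ij}(h_{t+1}-h_t^+-\delta_th_t^\circ)_{ij}\,U_{ij}'^2+\sum_{ij}(h_t^\circ)_{ij}\,(U_{ij}'^2-U_{ij}^2).$$

Bound the first sum by (3). By Cauchy–Schwarz and (3), the second is at most

$$\nu(h_t^\circ)\|U'-U\|_{\rm op}\|U'+U\|_{\rm op}\le2D^2\nu(h_t^\circ)\big(\|P_{t+1}-P_t\|_{\rm op}+\|Q_{t+1}-Q_t\|_{\rm op}\big).$$

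By (3) it is also at most $2D^2\nu(h_t^\circ)$. Hence it is at most $2\theta_tD^2\nu(h_t^\circ)$. ∎

**Lemma 10.** *Let $d=mn$ and $A_T=\sum_t\|G_t\|^2_{H_t^{-1}}$. Under Assumption A,*

$$\nu(h_t^\circ)\le\sqrt{2\min(m,n)W},\qquad A_T\le6\sqrt d\,\frac T{\sqrt W},\qquad B_T\le13\sqrt d\,\frac T{\sqrt W}.$$

*If $\beta_1=0$, then $S_T=A_T$. If $\beta_1\le\beta_2$, then $S_T\le4A_T+18\kappa^2\epsilon^{-1/2}\sum_t\theta_t^2$.*

*Proof.* We have $h_t^2=\beta_2(h_{t-1}^+)^2+(1-\beta_2)\epsilon+\tilde G_t^2$. Passing from $h_t$ to $h_t^+$ preserves the sum of the entries, keeps them at least $\sqrt\epsilon$, and does not increase the Frobenius norm. By induction, $\|h_t\|_F^2\le d\epsilon+\sum_{s\le t}\beta_2^{t-s}\le2W$. Cauchy–Schwarz gives the first bound, and also $\|h_t\|_1\le\sqrt{2dW}$.

Entrywise,

$$\tilde G_t^2/h_t\le\big(h_t^2-\beta_2(h_{t-1}^+)^2\big)/h_t\le2\big(h_t-\sqrt{\beta_2}\,h_{t-1}^+\big).$$

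Summing gives $A_T\le2\sqrt{2dW}\,\big(1+(1-\beta_2)T\big)\le6\sqrt d\,T/\sqrt W$.

Since $h_t^2-(h_{t-1}^+)^2\le\tilde G_t^2$, the positive parts of the increments $h_t-h_{t-1}^+$ total at most $A_T$. Their signed total is $\|h_T\|_1-\|h_0\|_1\ge0$, so the negative parts also total at most $A_T$. As $\nu\le\|\cdot\|_1$ and $\nu(h_0)\le1$, we get $B_T\le1+2A_T$.

For the last claim let $\tilde M_t=P_t^\top M_tQ_t$. Because $\|M_t\|_F\le1$,

$$\tilde M_{t+1}=\beta_1(1-\delta_t)\tilde M_t+(1-\beta_1)\tilde G_{t+1}+\beta_1E_t,\qquad\|E_t\|_F\le3\theta_t.$$

With $\lambda_{s,t}=\prod_{r=s}^{t-1}(1-\delta_r)$, this unrolls to $\tilde M_t=N_t+F_t$, where

$$N_t=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\lambda_{s,t}\tilde G_s,\qquad\|F_t\|_F\le3\sum_{s<t}\beta_1^{t-s}\theta_s.$$

Entrywise, $h_t\ge\beta_2^{(t-s)/2}\lambda_{s,t}h_s$. Jensen's inequality and $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$ then give

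$$\sum_{t,i,j}\frac{N_{t,ij}^2}{h_{t,ij}}\le\frac{1-\beta_1}{1-\sqrt{\beta_1}}A_T\le2A_T.$$

Young's convolution inequality gives $\sum_t\|F_t\|_F^2\le9\kappa^2\sum_t\theta_t^2$. Conclude using $(a+b)^2\le2a^2+2b^2$ and $h_t\ge\sqrt\epsilon$. ∎

## B Proof of the rotation budget

*Proof of Lemma 3.* For $L\succ0$ and an orthogonal matrix $P=[p_1,\dots,p_m]$, let $P_{1:i}$ consist of the first $i$ columns, and define

$$\Phi(L,P)=\sum_{i=1}^{m-1}\log\det(P_{1:i}^\top LP_{1:i}).$$

We first show that $P'=\operatorname{qr}(LP)$ satisfies

$$\|P'-P\|_F^2\le4\big(\Phi(L,P')-\Phi(L,P)\big). \tag{4}$$

Let $u_i=p_1\wedge\dots\wedge p_i$, define $u_i'$ likewise, and let $A\succ0$ be the $i$th exterior power of $L$. The $i$th determinant equals $\langle u_i,Au_i\rangle$. The triangular factor has positive diagonal, so $u_i'=Au_i/\|Au_i\|$.

Put $a_r=\langle u_i,A^ru_i\rangle$. Then $\langle u_i,u_i'\rangle=a_1/\sqrt{a_2}>0$, and $a_2^2\le a_1a_3$ by Cauchy–Schwarz. The $i$th term of $\Phi$ therefore increases by

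$$\log\frac{a_3}{a_1a_2}\ge\log\frac{a_2}{a_1^2}=-2\log\langle u_i,u_i'\rangle\ge\|u_i'-u_i\|^2.$$

For a unit vector $x$ we have $\langle p_i,x\rangle=\langle u_i,u_{i-1}\wedge x\rangle$, and wedging with $x$ is a contraction. Hence

$$\|p_i'-p_i\|\le\|u_i'-u_i\|+\|u_{i-1}'-u_{i-1}\|.$$

Here $u_0=u_0'=1$ and $u_m=u_m'$. Squaring and summing proves (4).

The matrices $\hat L_t=\beta_2^{-t}L_t/\epsilon$ increase from $\hat L_0=I$ and produce the same bases as $L_t$. The function $\Phi$ is increasing in its first argument. Thus the potential starts at zero and never decreases, whether we accumulate a gradient or take a QR step.

Its final value is at most $\binom m2\log\lambda_{\max}(\hat L_T)$. Since $\log(1/\beta_2)\le2(1-\beta_2)\le2/W$,

$$\log\lambda_{\max}(\hat L_T)\le T\log(1/\beta_2)+\log(1+W/\epsilon)\le\iota T/W.$$

For finite $k$, apply (4) to each QR step and Cauchy–Schwarz within each refresh. This gives $\sum_t\|P_{t+1}-P_t\|_F^2\le2km^2\iota T/W$. The same argument applies to $Q_t$, and the first bound follows. For $k=\infty$ that bound is vacuous.

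At most $T/\tau$ of the $\theta_t$ are nonzero, and each is at most one. So $\sum_t\theta_t$ is at most $T/\tau$, and also at most $\big((T/\tau)\sum_t\theta_t^2\big)^{1/2}$. This is the second bound. ∎

## C Proof for the regret bound of SOAP

*Proof of Theorem 2.* Fix $X^*\in\mathcal X$ and let $Y_t=X_t-X^*$. Since $G_t=M_t+\kappa(M_t-M_{t-1})$, convexity and summation by parts give

$$\mathcal R_T(X^*)\le\sum_t\langle M_t,Y_t\rangle+\kappa\sum_t\langle M_t,X_t-X_{t+1}\rangle+\kappa\langle M_T,Y_{T+1}\rangle.$$

Lemmas 1 and 9 now yield, for both algorithms,

$$\mathcal R_T\le\frac{D^2}{2\eta}\Big(B_T+\sum_{t<T}(\delta_t+2\theta_t)\nu(h_t^\circ)\Big)+\eta\Big(\frac12+\kappa\Big)S_T+\kappa D\|M_T\|_*. \tag{5}$$

Set $\delta_t=0$. ∎

*Proof of Theorem 4.* Lemmas 3 and 10, together with $\omega\ge1/W$, give

$$B_T+2\sum_{t<T}\theta_t\nu(h_t^\circ)=O\big((m+n)^{3/2}\sqrt\iota\,\omega T\sqrt W\big).$$

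In case 1, $S_T\le6\sqrt{mn}\,T/\sqrt W$. In case 2, the inequality $\log(1+x)\le\sqrt x$ gives $\iota\le3\sqrt{W/\epsilon}$. The same two lemmas then give

$$S_T\le\big(24\sqrt{mn}+216\,\kappa^2k(m^2+n^2)/\epsilon\big)\,T/\sqrt W. \tag{6}$$

Substitute $\eta=D\iota^{1/4}\sqrt{\omega W}$ into Theorem 2. The last term is absorbed because $\|M_T\|_*\le\sqrt{\min(m,n)}$ and $T\sqrt\omega\ge1$. ∎

## D Proof of the lower bound

We first show that a clipped walk with predetermined step sizes cannot follow a weak alternating bias.

**Lemma 11.** *Fix numbers $\alpha_j\ge0$, and let $s_j$ be independent random signs. Start from $y=0$, and let $y_{j+1}$ be $y_j-s_j\alpha_j$ clipped to $[-1,1]$. Split the indices into $N$ consecutive periods, each containing sets $J_+$ and $J_-$ of size $\ell$. Suppose the signs of each period are within total variation distance $p$ of uniform signs. Then*

$$\sum_{\text{periods}}\mathbb E\Big[\sum_{j\in J_+}y_j-\sum_{j\in J_-}y_j\Big]\ge-6p\ell N.$$

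*Proof.* Let $y_j^0$ be the same walk driven by uniform signs. By symmetry, $\mathbb Ey_j^0=0$. Couple the signs independently across periods, so that they agree throughout each period with probability at least $1-p$. Put $z_j=y_j-y_j^0$.

The update is nondecreasing and 1-Lipschitz in $y$. In a period where the signs agree, $z_j$ therefore moves monotonically toward zero. Its oscillation (maximum minus minimum) in that period is $|z_{\rm start}|-|z_{\rm end}|$. In any other period, its oscillation is at most $4\le|z_{\rm start}|-|z_{\rm end}|+6$.

These differences telescope, and $z$ starts at zero. So the expected total oscillation is at most $6pN$. In each period, $\sum_{J_+}z_j-\sum_{J_-}z_j$ is at least $-\ell$ times the oscillation. ∎

*Proof of Theorem 5.* Set

$$\gamma=\tfrac18,\qquad\ell=\lceil200/\omega\rceil,\qquad\Delta=\frac1{16\omega}.$$

If $T<80\ell$, then $T\sqrt\omega=O(\sqrt T)$. Uniform random signs in a single entry give expected regret at least $\sqrt{T/3}$, which suffices. Assume from now on that $T\ge80\ell$.

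**Step 1: Pulses.** A *pulse* $G$ consists of two rounds with gradients $G_t=G$ and $G_{t+1}=-\beta_1G$. If $M_{t-1}=0$, then $M_t=(1-\beta_1)G$ and $M_{t+1}=0$. The iterate thus moves only in the first round. By Lemma 1, the regret of the pulse is

$$(1-\beta_1)\langle G,X_t-X^*\rangle+\beta_1\langle G,X_t-X_{t+1}\rangle\ \ge\ (1-\beta_1)\langle G,X_t-X^*\rangle. \tag{7}$$

**Step 2: The gradient sequence.** Identify $\mathbb R^2$ with $\mathbb C$ by sending $(1,1)/\sqrt2$ to $1$ and $(-1,1)/\sqrt2$ to $\mathrm i$. Then $L_t$ acts as $x\mapsto\frac12(w_tx+Z_t\bar x)$, where $w_t=\operatorname{tr}L_t$ and $Z_t\in\mathbb C$. Its eigenvalues are $(w_t\pm|Z_t|)/2$, and its top eigenvector has angle $\frac12\arg Z_t$. A gradient column $g$ contributes $g^2$ to $Z_t$.

Cycle $j$ occupies rounds $4j-3,\dots,4j$. It consists of the two pulses, written by columns,

$$\sigma_j\,[\,v_j,\ 0\,]\qquad\text{and}\qquad s_j\,[\,\pi_j\mathrm ig_j,\ g_j\,],$$

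where $\sigma_j,s_j,\pi_j$ are signs. A *stage* consists of $\ell$ cycles. We use two warm-up stages, followed by $N=\lfloor(T-8\ell)/(32\ell)\rfloor\ge T/(64\ell)$ periods of eight stages each. All remaining gradients are zero. During the warm-up $g_j=0$. Afterwards $g_j=\frac12e^{\mathrm i\phi_j}$, with $\phi_j$ chosen in Step 4.

Define targets $Z_j^*$ as follows.

- For $0\le j\le2\ell$, let $Z_j^*=\Delta\min\{j/\ell,1\}$.
- Within each period, let $Z_j^*=\Delta e^{2\mathrm i\chi_j}$. The angle $\chi_j$ interpolates linearly between the values $0,\gamma,\gamma,\gamma,0,-\gamma,-\gamma,-\gamma,0$ at the stage boundaries.

With $b=\beta_2+\beta_1^2\in[\frac12,2]$, choose $v_j$ so that $bv_j^2=Z_j^*-\beta_2^4Z_{j-1}^*$. Since $1-\beta_2\le\omega$,

$$|v_j|^2\le2(\Delta/\ell+4\omega\Delta)\le1.$$

Hence $\|G_t\|_F\le1$ and $w_t\le2W$.

The second pulse contributes nothing to $Z_t$, because $(\mathrm ig_j)^2+g_j^2=0$. By induction, the values of $Z_t$ in the four rounds of cycle $j$ are

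$$\tfrac1bZ_j^*+\beta_2^3\big(1-\tfrac{\beta_2}b\big)Z_{j-1}^*,\qquad Z_j^*,\qquad\beta_2Z_j^*,\qquad\beta_2^2Z_j^*. \tag{8}$$

All coefficients are nonnegative. So the top eigenvector of $L_t$ has angle $0$ during the warm-up, and angle in $[-\gamma,\gamma]$ afterwards. In a stage with constant target it has exactly the target angle, and $|Z_t|\ge\Delta/4$.

Every gradient has orthogonal columns, and the first is at least as long as the second. Also $v_1\ne0$. Thus $R_t$ is diagonal with strictly larger first entry, and $Q_t=I$ up to irrelevant signs. Because $\mathcal X$ is a box, the update (1) separates over the two columns.

**Step 3: Motion of the left basis.** Let $\psi_t$ be the angle of the line spanned by the first column of $P_t$. Initially $\psi_1=-\pi/4$. Suppose that at a refresh the top eigenvector has angle $\chi$, with $|\psi_t-\chi|\le\pi/4$. Then

$$\tan(\psi_{t+1}-\chi)=r\tan(\psi_t-\chi),\qquad r=\Big(\frac{w_t-|Z_t|}{w_t+|Z_t|}\Big)^k\le e^{-2k|Z_t|/w_t},$$

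with $r=0$ if $k=\infty$. So $\psi_{t+1}$ lies between $\psi_t$ and $\chi$. The derivative of $\tan$ lies in $[1,2]$ on $[-\pi/4,\pi/4]$, so the refresh removes at least a fraction $(1-r)/2$ of the distance to $\chi$.

In a stage with constant target, $k\ge\omega^2\tau W$ gives $r\le e^{-\omega\tau/64}$. As $\omega\tau\le1$, the fraction removed is at least $\omega\tau/256$. The stage contains at least $3\ell/\tau$ refreshes. It therefore multiplies the distance to the target angle by at most $e^{-3\ell\omega/256}<\frac18$.

Consequently $|\psi_t|\le\pi/32<\gamma$ at the end of the warm-up, and $|\psi_t|\le\gamma$ from then on. Let $J_+$ and $J_-$ be the cycles in the third and seventh stages of a period. Each of these stages follows a stage with the same constant target. Hence

$$\psi_t\ge\tfrac34\gamma\ \text{ during }J_+,\qquad\psi_t\le-\tfrac34\gamma\ \text{ during }J_-. \tag{9}$$

None of this depends on the signs or on the angles $\phi_j$.

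**Step 4: Confining the second column.** Let $t=4j-1$ be a round after the warm-up, and let $K_t$ be the $2\times2$ matrix by which $H_t$ acts on the second column. We choose $\phi_j$ between $0$ and $\psi_t$ so that $g_j$ is a positive multiple of $K_t(1,1)^\top$. Since $K_t$ depends on $g_j$, this requires a fixed point.

Take any trial angle between $0$ and $\psi_t$. By induction, every second-column gradient so far lay within angle $2\gamma=\frac14$ of the first basis line when it was recorded. Therefore

$$V_{t,22}\le\tan^2(\tfrac14)\,V_{t,12}\le0.07\,V_{t,12},\qquad V_{t,12}\ge\tfrac14\cos^2(\tfrac14)\ge0.23.$$

As $\epsilon\le0.01$, the ratio $\rho=h_{t,22}/h_{t,12}$ is at most $\frac12$.

The angle of $K_t(1,1)^\top$ is $\psi_t-\arctan(\rho\tan\psi_t)$. It lies between $0$ and $\psi_t$ and depends continuously on the trial angle. So a fixed point $\phi_j$ exists, and it does not depend on the signs. It satisfies $|\psi_t-\phi_j|\le\frac12|\tan\psi_t|\le0.51|\psi_t|$. By (9),

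$$\tan\phi_j\ge\tfrac1{25}\ \text{ on }J_+,\qquad\tan\phi_j\le-\tfrac1{25}\ \text{ on }J_-. \tag{10}$$

Before projection, the step in the second column is parallel to $(1,1)$. Both coordinates of $g_j$ are positive, since $|\phi_j|<\pi/4$. Thus $K_t(1,1)^\top$ lies in the normal cone of $[-1,1]^2$ at $(1,1)$. It follows that the $K_t$-projection of $y(1,1)$ is $(1,1)$ when $y>1$, and is $-(1,1)$ when $y<-1$.

The second column starts at zero and moves only in these rounds. At the start of round $4j-1$ it therefore equals $y_j(1,1)$, where

$$y_{j+1}=\operatorname{clip}_{[-1,1]}(y_j-s_j\alpha_j).$$

Here $\alpha_j$ is $\eta_{4j-1}$ times a positive number that does not depend on the signs.

**Step 5: Choosing the signs.** Take all signs independent, with $\sigma_j$ and $\pi_j$ uniform. Put $\mu=1/(200\sqrt\ell)$. Let $s_j$ have mean $\pm\mu/\cos\phi_j$ on $J_\pm$, and mean zero elsewhere.

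A sign with mean $a$ has relative entropy at most $a^2$ with respect to a uniform sign. By Pinsker's inequality, the $s_j$ in each period are within total variation distance $p=1.01\,\mu\sqrt\ell\le\frac1{150}$ of uniform.

Conditionally on $(\pi_j)$, every pair $\{\pm G_t\}$ and $\{\pm M_t\}$ is deterministic. The rule is sign-blind, so the $\alpha_j$ are then deterministic too, and Lemma 11 applies.

Let $X^*$ have first column $0$ and second column $(1,-1)^\top$. In every pulse, the sign of the first column is uniform and independent of the past. That column therefore contributes zero in expectation to the right side of (7). The second column contributes

$$\frac{1-\beta_1}{\sqrt2}\,s_j\cos\phi_j\,(y_j+\tan\phi_j).$$

The sign $s_j$ is independent of $y_j$. By (10) and Lemma 11,

$$\mathbb E\,\mathcal R_T(X^*)\ge\frac{(1-\beta_1)\mu}{\sqrt2}\,N\ell\Big(\frac2{25}-6p\Big)\ge\frac{(1-\beta_1)\,\mu\,T}{1600\sqrt2}.$$

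Finally, $\ell\le201/\omega$ gives $\mu\ge\sqrt\omega/(200\sqrt{201})$. Some realization of the signs attains at least the expectation. ∎

## E Proof for the regret bound of Rinsed SOAP

*Proof of Theorem 6.* By (2), $(h_t^+)^\circ=(1-\theta_t)h_t^\circ$. Lemma 9 gives

$$\nu(h_{t+1}^\circ)\le(1-\theta_t)\,\nu(h_t^\circ)+2\nu(h_{t+1}-h_t^+).$$

Also $\nu(h_1^\circ)\le2\nu(h_1-h_0^+)$, because $h_0^+$ is constant. Summing these inequalities yields

$$\sum_{t<T}\theta_t\,\nu(h_t^\circ)\le2B_T.$$

Inserting this into (5) with $\delta_t=\theta_t$ proves the first bound.

For $\beta_1=0$ and $\eta=4D$, Lemma 10 bounds the regret by $(\frac{91}8+12)D\sqrt{mn}\,T/\sqrt W$. With momentum, use (6). It holds for Rinsed SOAP as well, since (2) does not alter steps 4 and 5. ∎

## F Proofs regarding bound comparisons

*Proof of Proposition 7.* Index rows and columns by $0,\dots,n$. Let $u_1,\dots,u_n$ be the normalized columns of a Hadamard matrix, supported on the indices $1,\dots,n$. Cycle through the gradients $(e_0u_j^\top+u_je_0^\top)/\sqrt2$.

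At multiples of $n$, the factors $L_t=R_t$ are diagonal, so the bases never move. As $\epsilon\to0$, the array $h_t$ tends to $\sqrt{t/(2n)}$ on the $2n$ off-diagonal entries of row and column $0$, and to zero elsewhere. A matching contains at most two of these entries. In the limit,

$$B_T=2\sqrt{T/(2n)},\qquad S_T\le2\sqrt{2nT}.$$

The tuned bound is $D\sqrt{B_TS_T}\le2D\sqrt T$. Both factors have $n$ eigenvalues at least $T/(2n)$, so both one-sided bounds are at least $D\sqrt{nT}$. ∎

*Proof of Theorem 8.* Let $N=q^3$, and index rows and columns by $0,\dots,N$. Every gradient below is multiplied by a fresh uniform sign, so the learner's expected loss is zero.

**The first gradients.** Choose orthogonal vectors $w_1,\dots,w_q\in\{\pm1\}^N$. Choose disjoint coordinate subspaces $E_1,\dots,E_q\subset\mathbb R^N$, each of dimension $q$, and let $\Pi$ project onto their sum. For each $a$ and each coordinate vector $e\in E_a$, present $\pm ew_a^\top$ a total of $K$ times.

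These gradients sum to $M=\sum_a\zeta_aw_a^\top$ for some $\zeta_a\in E_a$. Every column of $M$ has norm $\rho=(\sum_a\|\zeta_a\|^2)^{1/2}$. Each of the $q^2$ coordinates of the $\zeta_a$ has expected absolute value at least $\sqrt{K/3}$. Hence $\mathbb E\rho\ge q\sqrt{K/3}$.

**The bases.** In each $E_a$, choose $q-1$ orthonormal vectors perpendicular to $\zeta_a$. Their joint orthogonal complement $F\subset\mathbb R^N$ has dimension $N'\ge N/2$ and contains every column of $M$.

In a Haar-random orthonormal basis of $F$, a unit vector has expected $\ell_1$ norm at least $\sqrt{N'/3}$, by comparison of second and fourth moments. We may therefore complete the chosen vectors to an orthonormal basis $P$ of $\mathbb R^N$ with

$$\|P^\top M\|_1\ge N\rho\sqrt{N/6}.$$

Take $Q=I$, and extend both bases by $e_0$.

For a basis vector $p\in\mathbb R^N$, each of the $N$ entries in its row has accumulated square $K\|\Pi p\|^2$. Over the basis of $F$, the numbers $\|\Pi p\|^2$ sum to $q$. These entries therefore contribute to $\mathcal B$ at most

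$$N\sqrt K\,\big(q^2+\sqrt{Nq}\big)=2q^5\sqrt K.$$

**Making them the eigenbases.** So far the two factors are $KN\Pi$ and $Kq\sum_aw_aw_a^\top$. Both are at most $KqN\,I$. Choose $N\times N$ matrices $A$ and $A'$, diagonal in $P$ and $Q$ respectively, each with distinct eigenvalues in $[KqN,2KqN]$. Write

$$A-KN\Pi=\sum xx^\top,\qquad A'-Kq\sum_aw_aw_a^\top=\sum yy^\top$$

as finite sums over vectors of length at most $\sqrt N$. Adding zero vectors makes the number of terms independent of the earlier signs. Present the gradients $\pm xe_0^\top$ and $\pm e_0y^\top$.

The final factors are block diagonal, with blocks $A$ and $A'$ on the indices $1,\dots,N$. Their $(0,0)$ entries are at least $KqN(N-q)>2KqN$. So both spectra are simple, and the eigenbases are $P$ and $Q$. The new gradients add at most $2N\sqrt{2KqN}$ to $\mathcal B$. Altogether,

$$\sqrt K\le\mathcal B\le5q^5\sqrt K.$$

**The comparator.** Let $X^*=-P\operatorname{sign}(P^\top M)$ on the indices $1,\dots,N$, with the sign taken entrywise, and let its row and column $0$ vanish. Then $\|P^\top X^*Q\|_\infty\le1$, and the total loss of $X^*$ is $-\|P^\top M\|_1$. Hence

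$$\mathbb E\,\mathcal R_T(X^*)\ge q^{11/2}\sqrt{K/18}.$$

Some realization therefore has $\mathcal R_T(X^*)\ge\sqrt q\,\mathcal B/22$.

The same argument applies with every gradient divided by $\sqrt N$, which ensures $\|G_t\|_F\le1$ and leaves the ratio unchanged. Since $K$ is arbitrary and $n=q^3+1$, the theorem follows. ∎
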